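# A SHORT PROOF OF THE RECONSTRUCTION THEOREM IN IRREGULAR SAMPLING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Gröchenig showed that a square-integrable function with spectrum in $[-\omega,\omega]$ is recovered by a geometrically convergent iteration from any sampling set whose gaps are at most $\delta<\pi/\omega$. We prove this theorem, with its error estimate, from the product rule and Plancherel's formula. The argument is a classical completion of the square, arranged so that it has no singularities and no boundary terms. We also observe that for $\delta=\pi/\omega$ the iteration still converges uniformly.

A band-limited function $f$ is to be recovered from its values at irregularly spaced points $x_i$. For separated sampling sets within a bounded distance of an oversampled grid, this can be done by the frame method of Duffin and Schaeffer [3]. Gröchenig [6, Theorem 1] removed all conditions on the sampling set except one: its largest gap $\delta$ must be less than $\pi/\omega$, where $\omega$ is the bandwidth. His algorithm forms a step function from the samples, projects it onto the band, and repeats this on the residual. Each round reduces the error by a factor of at least $\delta\omega/\pi$.

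The proof in [6] rests on three lemmas: Wirtinger's inequality, which is quoted from [8] and carries the sharp constant, Bernstein's inequality, and a tail estimate for the Neumann series. Feichtinger and Gröchenig [4] later gave the iteration error in a cleaner form. The scheme has since been carried over to sampling with derivatives [1], to variable bandwidth [7], and to sampling inequalities for measures [5]. In the treatments known to me, the sharp constant is imported through an inequality of Wirtinger type.

This note gives a proof that needs no auxiliary lemma. The error of the step approximation vanishes at the sampling points and jumps at the midpoints. We multiply its squared modulus by a bounded weight that *vanishes at the midpoints and jumps at the sampling points*. The product vanishes at both kinds of points, and one differentiation gives the sharp estimate.

The tools are not new. Completing a square with a solution of a Riccati equation is a classical route to Wirtinger's inequality; see Hardy, Littlewood, and Pólya [8, Chapter VII] and Beesack [2]. The form of the error bound in Theorem 1(b) is that of [4]. What is offered here is an arrangement of these ideas in which the whole argument, including the part usually quoted, takes a few lines of calculus.

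After fixing notation in §1, we prove the theorem in §2. Section 3, on which that proof does not depend, treats piecewise linear approximation and the limiting case $\delta=\pi/\omega$.

## 1. PRELIMINARIES

We write $\|\cdot\|$ for the norm of $L^2(R)$ and use the Fourier transform $\widehat f(\xi)=\int f(x)e^{-ix\xi}\,dx$. Fix a compact set $\Omega\subseteq R$ with $\omega=\sup_{\xi\in\Omega}|\xi|>0$. Let
$$B^2(\Omega)=\{f\in L^2(R):\operatorname{supp}\widehat f\subseteq\Omega\},$$
and let $P$ be the orthogonal projection onto this space. Its elements are smooth, complex-valued functions, and Plancherel's formula gives

$$\|f'\|^2=\frac1{2\pi}\int_\Omega \xi^2|\widehat f(\xi)|^2\,d\xi\le\omega^2\|f\|^2. \tag{1}$$

A *$\delta$-dense sampling set* is a strictly increasing sequence $X=(x_i)_{i\in Z}$, unbounded in both directions, with $x_{i+1}-x_i\le\delta$ for all $i$. The gaps may be arbitrarily small. Put $y_i=(x_i+x_{i+1})/2$, let $\chi_i$ be the characteristic function of $[y_{i-1},y_i)$, and write
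$$Sf=\sum_{i\in Z}f(x_i)\chi_i .$$
The intervals $(x_i,y_i)$ and $(y_i,x_{i+1})$ are called *half-gaps*. They are disjoint and cover $R$ up to a countable set.

## 2. THE RECONSTRUCTION THEOREM

**Theorem 1.** *Let $X$ be a $\delta$-dense sampling set with $\delta<\pi/\omega$, and let $f\in B^2(\Omega)$.*

(a) *Reconstruction: Define*

$$\phi_0=P\Big(\sum_{i\in Z}f(x_i)\chi_i\Big),\qquad \phi_{n+1}=\phi_n-P\Big(\sum_{i\in Z}\phi_n(x_i)\chi_i\Big). \tag{2}$$

*Then $f=\sum_{n=0}^\infty\phi_n$, and all these series converge in $L^2$.*

(b) *Rate of convergence: The partial sums $f_n=\phi_0+\dots+\phi_n$ satisfy*

$$\|f-f_n\|\le\Big(\frac{\delta\omega}{\pi}\Big)^{n+1}\|f\|. \tag{3}$$

The estimate in [6] has the additional factor $(\pi+\delta\omega)/(\pi-\delta\omega)>1$ on the right, so it follows from (3).

*Proof.* Fix $0<\kappa<\pi/\delta$ and set
$$u=f-Sf,\qquad w(x)=\kappa\tan\big(\kappa(x-y_i)\big)\quad\text{for }x_i\le x<x_{i+1}.$$
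Since $\kappa|x-y_i|\le\kappa\delta/2<\pi/2$, both $u$ and $w$ extend smoothly from each half-gap $J$ to its closure. On $J$ we have $u'=f'$ and $w'=\kappa^2+w^2$, so the product rule gives

$$\big(w|u|^2\big)'=(\kappa^2+w^2)|u|^2+2w\operatorname{Re}(u'\bar u)=\kappa^2|u|^2-|u'|^2+|u'+wu|^2. \tag{4}$$

One end of $J$ is a sampling point, where $u=0$. The other is a midpoint, where $w=0$. Hence the left side of (4) has integral zero over $J$, and $\kappa^2\int_J|u|^2\le\int_J|f'|^2$. Adding over all $J$, letting $\kappa\uparrow\pi/\delta$, and using (1), we get

$$\|f-Sf\|\le\frac\delta\pi\|f'\|\le\frac{\delta\omega}{\pi}\|f\|\qquad\text{for all }f\in B^2(\Omega). \tag{5}$$

In particular $Sf\in L^2$. The series defining $Sf$ converges in $L^2$, because its terms are supported on disjoint intervals.

Thus $Tf=f-PSf=P(f-Sf)$ defines a linear operator on $B^2(\Omega)$, of norm at most $\delta\omega/\pi<1$. The recursion (2) reads $\phi_0=f-Tf$, $\phi_{n+1}=T\phi_n$. Therefore $\phi_n=T^nf-T^{n+1}f$, and

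$$f-f_n=T^{n+1}f. \tag{6}$$

This proves (b), and with it (a). □

Stability follows from (5) and the triangle inequality, since $\|Sf\|^2=\sum_i(y_i-y_{i-1})|f(x_i)|^2$.

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$\Big(1-\frac{\delta\omega}{\pi}\Big)\|f\|\le\Big(\sum_{i\in Z}\frac{x_{i+1}-x_{i-1}}2\,|f(x_i)|^2\Big)^{1/2}\le\Big(1+\frac{\delta\omega}{\pi}\Big)\|f\|.$$

These bounds are Gröchenig's; sharper constants are given in [5].

**Discussion.** 1. The weight need not be guessed. The square in (4) closes when $w'=\kappa^2+w^2$, and the jump of $u$ is harmless when $w(y_i)=0$. This initial value problem has a finite solution exactly for $|x-y_i|<\pi/(2\kappa)$, which is where the constant $\pi$ comes from.

2. The first inequality in (5) is Wirtinger's inequality on the half-gaps, so (4) proves that inequality rather than circumventing it. The identity in [8] uses a cotangent, whose pole sits at the zero of the function and calls for an endpoint estimate. The result is then rescaled to each interval. Here the weight is centered at the midpoint, which keeps the poles outside the gap. A single $\kappa$ serves for all gaps, and every boundary term is zero.

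3. Of the other two lemmas in [6], Bernstein's inequality remains as the line (1). The lemma on Neumann series is not needed, since (6) is an exact formula and no operator is inverted. The boundedness of $PS$ is a by-product of (5).

4. Keeping the last term of (4) gives an exact form of the estimate: for $f\in B^2(\Omega)$ and $0<\kappa<\pi/\delta$,
$$\|f'\|^2=\kappa^2\|f-Sf\|^2+\|f'+w\,(f-Sf)\|^2 .$$

## 3. VARIATIONS

**3.1. Piecewise linear approximation.** In [6, Theorem 3] this case is handled with a second inequality of Wirtinger type. Identity (4) suffices for it as well.

**Theorem 2.** *Let $X$ be $\delta$-dense with $\delta<\pi/\omega$, and let $Lf$ denote the piecewise linear interpolant of $f\in B^2(\Omega)$ at $X$. If $L$ replaces $S$ in the iteration (2), then*
$$\|f-f_n\|\le\Big(\frac{\delta\omega}{\pi}\Big)^{2(n+1)}\|f\|.$$

*Proof.* The function $u=f-Lf$ vanishes at both ends of each gap $I=(x_i,x_{i+1})$, and $u''=f''$ on $I$. Integrate (4) over $I$ and let $\kappa\uparrow\pi/\delta$. An integration by parts then gives
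$$\frac{\pi^2}{\delta^2}\int_I|u|^2\le\int_I|u'|^2=-\int_If''\bar u\le\Big(\int_I|f''|^2\Big)^{1/2}\Big(\int_I|u|^2\Big)^{1/2}.$$
Hence $\int_I|u|^2\le(\delta/\pi)^4\int_I|f''|^2$. Adding over the gaps and applying (1) twice yields $\|f-Lf\|\le(\delta\omega/\pi)^2\|f\|$. Now (6) holds with $Tf=P(f-Lf)$. □

**3.2. Sampling at the Nyquist rate.** The derivation of (5) and (6) did not use the assumption $\delta<\pi/\omega$. In the limiting case (3) no longer gives decay, but the algorithm still recovers $f$.

**Theorem 3.** *Let $X$ be $\delta$-dense with $\delta=\pi/\omega$, and let $f\in B^2(\Omega)$. Then the partial sums $f_n$ of the iteration (2) converge to $f$ uniformly on $R$.*

*Proof.* Put $r_n=T^nf$, with $Tf=P(f-Sf)$. By (5),
$$\|r_{n+1}\|\le\omega^{-1}\|r_n'\|\le\|r_n\|.$$
The norms $\|r_n\|$ thus decrease, so $d_n=\|r_n\|^2-\|r_{n+1}\|^2$ tends to zero. With $\rho(\xi)=1-\xi^2/\omega^2$ we have
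$$\frac1{2\pi}\int_{-\omega}^{\omega}\rho\,|\widehat{r_n}|^2=\|r_n\|^2-\omega^{-2}\|r_n'\|^2\le d_n .$$
Since $\int_{-\omega}^\omega\rho^{-1/2}=\pi\omega$, Fourier inversion and Hölder's inequality with exponents $4,4,2$ give
$$2\pi\sup_x|r_n(x)|\le\int_{-\omega}^{\omega}|\widehat{r_n}|\le(2\pi d_n)^{1/4}\,(2\pi\|f\|^2)^{1/4}\,(\pi\omega)^{1/2}\longrightarrow0 .$$
By (6), $f-f_n=r_{n+1}$, and the assertion follows. □

*Remark.* Theorem 3 asserts neither convergence in $L^2$ nor a rate. For the piecewise linear iteration, convergence up to a constant beyond the condition $\delta<\pi/\omega$ has been obtained by projection methods in [9].

## BIBLIOGRAPHY

1. B. Adcock, M. Gataric, and A. C. Hansen, *Density theorems for nonuniform sampling of bandlimited functions using derivatives or bunched measurements*, arXiv:1411.0300.

2. P. R. Beesack, *Integral inequalities of the Wirtinger type*, Duke Math. J. **25** (1958), 477–498.

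3. R. J. Duffin and A. C. Schaeffer, *A class of nonharmonic Fourier series*, Trans. Amer. Math. Soc. **72** (1952), 341–366.

4. H. G. Feichtinger and K. Gröchenig, *Theory and practice of irregular sampling*, in *Wavelets: Mathematics and Applications* (J. J. Benedetto and M. W. Frazier, eds.), CRC Press, Boca Raton, 1994, pp. 305–363.

5. J. Gagnaire, *Quantitative sampling inequalities and irregular Gabor frames with applications to the asymmetric hyperbolic secant*, arXiv:2612.03443.

6. K. Gröchenig, *Reconstruction algorithms in irregular sampling*, Math. Comp. **59** (1992), 181–194.

7. K. Gröchenig and A. Klotz, *What is variable bandwidth?*, arXiv:1512.06663.

8. G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge Univ. Press, 1952.

9. N. T. Thao, D. Rzepka, and M. Miśkowicz, *Pseudo-inverse reconstruction of bandlimited signals from nonuniform generalized samples with orthogonal kernels*, arXiv:2403.01672.
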